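# A Sharp Tradeoff between Accuracy, Statistical Parity and Individual Fairness in Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation should support accurate prediction, have the same distribution in every protected group, and send similar individuals to similar points. It is usually computed by a deterministic encoder that does not see the protected attribute. We determine how these requirements trade off for such encoders. Suppose the group densities have gradients of $L^1$ norm at most $B$ and the groups have separation at least $\sigma$, which for two groups is their total variation distance. To come within $\gamma$ of the error of the best fair classifier, with the groups' representations within $\epsilon$ in total variation, a Lipschitz constant of order

$$\frac{B}{\gamma\,(\epsilon+\sigma\gamma)}$$

is always sufficient and in the worst case necessary. The constants depend on neither the input dimension nor the number of groups. The case $\epsilon=0$ is included: we construct a Lipschitz, attribute-blind, nearly optimal encoder whose output has exactly the same law in all groups. At exact parity, blindness costs a factor $1/\sigma$ and determinism a factor $1/\gamma$. Without any smoothness assumption, we show that continuous encoders achieve exact parity with error arbitrarily close to optimal whenever the feature distribution has no atoms.

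## 1. Introduction

Data about individuals are often passed to decision makers whose models the data owner cannot inspect. Zemel et al. (2013) proposed to release a representation of the data instead, and asked for three properties. The representation should be useful for prediction. It should satisfy statistical parity, so that no later model can favor a group. It should also respect individual fairness, the Lipschitz condition of Dwork et al. (2012).

Zhao and Gordon (2022) quantified the conflict between the first two properties. For two groups, if an encoder $g$ brings the group distributions within $\epsilon$ in total variation, then the group errors of any classifier built on $g$ sum to at least the difference of base rates minus $\epsilon$. Their encoder is deterministic and does not read the protected attribute. The classifier with which they match the bound is randomized and does read it, and they left the attribute-blind case open.

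Optimal blind *classifiers* are by now well understood (Agarwal et al., 2018; Xian and Zhao, 2024). Encoders pose a different problem. Parity of a randomized classifier is a finite system of linear equations. Parity of a continuous encoder is a nonlinear equation for every set of its values. Thresholding or hashing a randomized classifier destroys continuity, and smoothing the result creates intermediate values that can reveal the group. This raises three questions.

- **Q1** Can a continuous, deterministic, blind encoder satisfy parity exactly and be nearly as accurate as the best fair classifier?
- **Q2** How large must its Lipschitz constant be, as a function of the error and the unfairness that we tolerate?
- **Q3** How much of this cost comes from blindness, and how much from determinism?

We answer Q1 affirmatively for every atomless feature distribution and any finite number of groups (Theorem 4). We answer Q2 with upper and lower bounds that match up to a constant for each number of classes (Theorem 1). The same analysis answers Q3 (Section 5.2).

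The main step is an exact derandomization (Theorem 2). It converts any randomized representation with finitely many values into a deterministic Lipschitz one. The conversion needs no labels and adds no unfairness at all.

## 2. Preliminaries

### 2.1 Notation

Let $\mu$ be the law of $(X,A,Y)$, with input $X\in\mathbb R^d$, protected attribute $A\in[n]$ and label $Y\in[m]$, where $n,m\ge2$. We write $\mu_a$ and $\mathbb E_a$ for the law and expectation given $A=a$, and $g_\sharp\mu_a$ for the law of $g(X)$ under $\mu_a$. The simplex $\Delta_m$ of distributions on $[m]$ has vertices $e_1,\dots,e_m$ and carries the metric $d_{\rm TV}$. The input space carries the Euclidean norm $|\cdot|$. For a set, $|\cdot|$ denotes Lebesgue measure.

### 2.2 Group and Individual Fairness

A Borel map $g:\mathbb R^d\to\Delta_m$ can be used in two ways. As a *randomized classifier*, it releases a label $\widehat Y$ drawn from $g(X)$. As a *deterministic encoder*, it releases the vector $g(X)$. Neither use involves $A$. The error is $\mathrm{Err}_a(g)=\mathbb E_a[1-g_Y(X)]$ in group $a$, and $\mathrm{Err}(g)=\mathbb E[1-g_Y(X)]$ overall.

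**Definition 1 (Parity gaps).** The gaps of $g$ as a classifier and as an encoder are

$$\Delta_{\rm DP}(g)=\max_{a,b}d_{\rm TV}(\mathbb E_ag,\mathbb E_bg),\qquad \Delta_{\rm Rep}(g)=\max_{a,b}d_{\rm TV}(g_\sharp\mu_a,g_\sharp\mu_b).$$

The second gap is the largest demographic parity gap of any downstream classifier that sees $g(X)$. In particular, $\Delta_{\rm DP}\le\Delta_{\rm Rep}$.

**Definition 2 (Individual fairness).** $\mathrm{Lip}(g)$ is the least $L$ such that $d_{\rm TV}(g(x),g(y))\le L|x-y|$ for all $x,y$.

Our benchmark is the best blind randomized fair classifier, with no continuity requirement:

$$\mathrm{OPT}=\min\{\mathrm{Err}(\kappa):\Delta_{\rm DP}(\kappa)=0\}.$$

The minimum is attained by weak-$*$ compactness. No predictor built on a blind representation that is independent of $A$ has smaller error.

### 2.3 Roughness and Separation

Except in Section 6, we assume that $X$ has a density. Let $p_{a,y}$ be the density of $\mu_a(X\in\cdot\,,Y=y)$, and let $p_a=\sum_yp_{a,y}$. For $f\in L^1$, let $R(f)=\int|\nabla f|$ be the total mass of the distributional gradient, so that jumps are allowed.

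**Definition 3.** The *roughness* of $\mu$ is $\max_a\sum_yR(p_{a,y})$. The *separation* of $\mu$ is

$$\min\Big\{\Big\|\sum_ac_ap_a\Big\|_1:\ \sum_ac_a=0,\ \sum_a|c_a|=1\Big\}\in[0,1].$$

For two groups, the separation is the total variation distance between their feature distributions. It equals $1$ when $X$ determines $A$. Roughness has units of inverse length, as a Lipschitz constant does.

## 3. Tradeoff between Accuracy, Parity and Individual Fairness

We begin with an example that shows why encoders are more constrained than classifiers.

**A Simple Example.** Let group 1 be uniform on $[0,1)$ with label $\mathbf 1\{x<1/2\}$. Let group 2 be uniform on $[1,2)$ with a fair coin as its label. Consider the score that equals the label on $[0,1)$ and $1/2$ on $[1,2)$. As a randomized classifier it is Bayes optimal and fair. As an encoder it reveals the group with certainty.

An accurate score is close to $0$ or $1$ on most of group 1. Parity forces the same on group 2. A Lipschitz score, however, passes through intermediate values whenever it switches between $0$ and $1$. Each switch in group 2 must therefore be paid for by errors in group 1.

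### 3.1 Matching Upper and Lower Bounds

For a fixed number $m$ of classes, define

$$L^*(B,\sigma,\gamma,\epsilon)=\sup_\mu\ \inf\{\mathrm{Lip}(g):\ \mathrm{Err}(g)\le\mathrm{OPT}+\gamma,\ \Delta_{\rm Rep}(g)\le\epsilon\}.$$

The supremum is over all $d$, all $n$, and all $\mu$ with roughness at most $B$ and separation at least $\sigma$.

**Theorem 1.** *Let $B>0$, $0<\gamma\le1/160$ and $\sigma,\epsilon\in[0,1]$, with $\sigma$ and $\epsilon$ not both zero. Then*

$$2^{-17}\,\frac{B}{\gamma(\epsilon+\sigma\gamma)}\ \le\ L^*(B,\sigma,\gamma,\epsilon)\ \le\ 384\,m^2\,\frac{B}{\gamma(\epsilon+\sigma\gamma)}.$$

*The lower bound holds already for two groups on the real line.*

**Remark.** With no assumption on separation, the theorem says that the product of excess error, unfairness and Lipschitz constant is of order $B$. With positive separation, the required Lipschitz constant stops growing once $\epsilon$ falls below $\sigma\gamma$. Exact parity is then available at excess error of order $\sqrt{B/(\sigma L)}$. Thus exact parity is hardest, in the worst case, when the groups are nearly indistinguishable. A blind encoder then has to change many decisions to correct a small imbalance.

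The lower bound applies to any feature space. If an encoder $\phi$ brings the groups within $\epsilon$ in total variation and $h$ is any prediction head, then $\Delta_{\rm Rep}(h\circ\phi)\le\epsilon$. The bound therefore holds for $\mathrm{Lip}(h\circ\phi)$.

We prove the lower bound now, and the upper bound in Sections 4 and 5.

### 3.2 Proof of the Lower Bound

We use two equally likely groups and two of the labels, called $0$ and $1$. Replacing $g$ by its coordinate for label $1$ does not increase its error, gap or Lipschitz constant. We may therefore take $g:\mathbb R\to[0,1]$, with error $\mathbb E|g(X)-Y|$. Rescaling $X$ multiplies roughness and Lipschitz constants by the same factor, so it suffices to treat $B=9$.

Put $\alpha=80\gamma\le1/2$ and $s=\max\{\sigma,\epsilon/\gamma\}$, so that $s\gamma\le\epsilon+\sigma\gamma$. Let $J_1=[0,1)$ and $J_2=[1,2)$. Divide $J_2$ into $2K$ equal intervals, and let $\varphi$ alternate between $+1$ and $-1$ on them. In each case below we specify $K$, a distribution, and a fair $\{0,1\}$-valued classifier $\kappa$ that equals $(1+\varphi)/2$ on $J_2$.

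Let $g$ be $L$-Lipschitz with $\mathrm{Err}(g)\le\mathrm{OPT}+\gamma\le\mathrm{Err}(\kappa)+\gamma$ and $\Delta_{\rm Rep}(g)\le\epsilon$. Define

$$u=\int_{J_1}|g-\kappa|,\qquad v=\int_{J_2}|g-\kappa|,\qquad M=\{1/4<g<3/4\}.$$

Note that $|J_1\cap M|\le4u$, and that $-\varphi\,(g-\kappa)=|g-\kappa|$ on $J_2$.

*Case 1: $s>1/2$.* Take $K=\lceil1/\alpha\rceil$ and let group $a$ be uniform on $J_a$. On $J_1$ let $Y=\kappa(x)=\mathbf 1\{x<1/2\}$. On $J_2$ let $\Pr(Y=1\mid x)=(1+\alpha\varphi)/2$. The separation is $1$, the roughness is at most $\max\{4,\,2+2\alpha(2K-1)\}\le9$, and $\kappa$ accepts half of each group.

Here $\mathrm{Err}(g)-\mathrm{Err}(\kappa)=(u+\alpha v)/2$. Together with the parity constraint for the event $M$, this gives

$$u+\alpha v\le2\gamma,\qquad |J_2\cap M|\le8\gamma+\epsilon\le17(\epsilon+\sigma\gamma).\tag{1}$$

*Case 2: $s\le1/2$.* Take $K=\lceil1/(s\alpha)\rceil$. Let $\psi=-1$ on $J_1$ and $\psi=1-\alpha\varphi$ on $J_2$. On $[0,2)$ set

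$$p_1=(1-s\psi)/2,\qquad p_2=(1+s\psi)/2.$$

In both groups, let $Y=\kappa(x)=\mathbf 1\{x<(1-\alpha)/2\}$ on $J_1$, and let $\Pr(Y=1\mid x)=3/4$ on $J_2$.

The separation is $s\ge\sigma$. The jumps inside $J_2$ contribute $s\alpha(2K-1)\le3$ to the roughness. The jumps at $0$, $(1-\alpha)/2$, $1$ and $2$ contribute at most $6$. Since $\int\psi\kappa=0$, the classifier $\kappa$ is fair, and

$$\frac\epsilon s\ \ge\ \frac{\mathbb E_2g-\mathbb E_1g}{s}=\int\psi\,(g-\kappa)\ \ge\ \int_{J_2}(g-\kappa)+\alpha v-u.$$

Consequently,

$$\gamma\ \ge\ \mathrm{Err}(g)-\mathrm{Err}(\kappa)=\frac u2-\frac14\int_{J_2}(g-\kappa)\ \ge\ \frac14\Big(u+\alpha v-\frac\epsilon s\Big).$$

Parity for the event $M$ gives $(1-\alpha)|J_2\cap M|\le|J_1\cap M|+\epsilon/s$. Since $\epsilon/s\le\gamma$, we obtain

$$u+\alpha v\le5\gamma,\qquad|J_2\cap M|\le42\gamma.\tag{2}$$

*Counting switches.* In both cases $v\le1/16$. Call one of the $2K$ intervals bad if $|g-\kappa|>1/4$ throughout it. A bad interval contributes at least $1/(8K)$ to $v$, so there are at most $K/2$ of them.

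Group the intervals into $K$ consecutive pairs. At least $K/2$ pairs contain no bad interval. In each such pair, $g$ takes a value at least $3/4$ and a value at most $1/4$, so the pair meets $M$ in length at least $1/(2L)$. Hence

$$L\ge\frac{K}{4\,|J_2\cap M|}.$$

By (1) and (2), in both cases $L\ge1/\big(13440\,\gamma(\epsilon+\sigma\gamma)\big)$. Since $9\cdot13440<2^{17}$, the lower bound follows. ∎

## 4. An Exactly Fair Representation

We now start from an arbitrary randomized representation $\kappa:\mathbb R^d\to\Delta_m$, which releases $\widehat Y\sim\kappa(X)$. It may be an optimal fair classifier or a random assignment to $m$ prototypes. Write $\delta_z$ for the point mass at $z$.

**Theorem 2 (Exact derandomization).** *Suppose $R(p_a)\le B$ for all $a$, and the separation is at least $\sigma>0$. For every $\kappa$ and every $\gamma\in(0,1]$ there is $g:\mathbb R^d\to\Delta_m$ with the following properties.*

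1. *$\mathrm{Lip}(g)\le192\,m^2B/(\sigma\gamma^2)$.*
2. *For all groups $a,b$,*
$$g_\sharp\mu_a-g_\sharp\mu_b=\Big(1-\frac{3\gamma}4\Big)\sum_{j=1}^m(\mathbb E_a\kappa_j-\mathbb E_b\kappa_j)\,\delta_{e_j}.$$
*In particular, $\Delta_{\rm Rep}(g)\le\Delta_{\rm DP}(\kappa)$.*
3. *Let $(X,Y')$ have any law with finitely many labels whose densities $f_y$ satisfy $\sum_yR(f_y)\le B$. Then the laws of $(Y',g(X))$ and $(Y',e_{\widehat Y})$ are within $\gamma$ in total variation.*

**Remark.** If $\mu$ has roughness at most $B$, item 3 gives $\mathrm{Err}_a(g)\le\mathrm{Err}_a(\kappa)+\gamma$ in every group. It also shows that the same $g$ serves every other task of that roughness, under every bounded loss, almost as well as $\kappa$ does.

If the densities $p_a$ are affinely dependent and not all equal, apply the theorem to an affinely independent subfamily with the same affine hull. Item 2 extends to the other groups by linearity. Finite roughness alone therefore guarantees a nearly optimal, exactly fair Lipschitz encoder.

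### 4.1 Two Lemmas

Fix $\ell>0$ and write $x=(x_1,x')$. A *slab* is a set $\{k\ell\le x_1<(k+1)\ell\}$ with $k\in\mathbb Z$. A *segment* is the part of a slab with $x'$ fixed. Let

$$S(x)=\mathrm{dist}(x_1/\ell,\,2\mathbb Z).$$

Along each segment, $S$ runs linearly between $0$ and $1$.

Let $P$ be the operator that averages over segments and convolves in $x'$ with $N(0,\ell^2I_{d-1})$. It is positive and self-adjoint, and it fixes constants. We use Borel functions and pointwise suprema throughout.

**Lemma 1.** *Let $f\in L^1$ with $R(f)<\infty$.*

*(a) Let $E_1,\dots,E_k$ be disjoint Borel sets, and let $D_i(x)$ be the fraction of the segment through $x$ that lies in $E_i$. Then*
$$\sum_i\Big|\int_{E_i}f-\int fD_i\Big|\le\ell R(f)\,\Big\|\sum_iD_i\Big\|_\infty.$$

*(b) $\|Pf-f\|_1\le\ell R(f)$.*

*(c) For bounded $w$, the function $Pw$ is constant on segments and $(\|w\|_\infty/\ell)$-Lipschitz in $x'$.*

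*Proof.* Mollification converges in $L^1$ and does not increase $R$, so we may assume that $f$ is smooth.

On a segment $I$, the function $f$ differs from its average by at most $\int_I|\partial_1f|$. Integrating this bound over each $E_i\cap I$, and then over all segments, proves (a).

For (b), the inequality

$$\frac1\ell\int_0^\ell\!\!\int_0^\ell|f(s)-f(t)|\,ds\,dt\le\int_0^\ell\frac{2r(\ell-r)}{\ell}|f'(r)|\,dr$$

shows that averaging over segments moves $f$ by at most $\frac\ell2\int|\partial_1f|$ in $L^1$. For a standard Gaussian $\xi$, the convolution moves $f$ by at most

$$\ell\int\mathbb E|\langle\nabla_{x'}f,\xi\rangle|=\ell\sqrt{2/\pi}\int|\nabla_{x'}f|.$$

Since $1/4+2/\pi<1$, the Cauchy–Schwarz inequality gives (b).

For (c), the derivative of $\mathbb E\,w(x_1,x'+\ell\xi)$ along a unit vector $z\in\mathbb R^{d-1}$ is $\ell^{-1}\mathbb E[w(x_1,x'+\ell\xi)\langle\xi,z\rangle]$. Its absolute value is at most $\|w\|_\infty/\ell$. ∎

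If $0\le W\le W'\le1$, the set $\{PW<S\le PW'\}$ occupies the fraction $P(W'-W)$ of each segment. Parts (a) and (b) therefore give

$$\big|\mu_a(PW<S\le PW')-\mathbb E_a[W'-W]\big|\le2\ell B\,\|W'-W\|_\infty.\tag{3}$$

The error in (3) is proportional to the size of the increment. This will allow us to correct errors as fast as they arise.

For $r\in\mathbb R^n$, let $\|r\|_*=\min_{c\in\mathbb R}\max_a|r_a-c|$.

**Lemma 2.** *If the separation is at least $\sigma>0$, then for each $r\in\mathbb R^n$ there is a function $u$ with $\|u\|_\infty\le\|r\|_*/\sigma$ such that $\mathbb E_au-r_a$ does not depend on $a$.*

*Proof.* Consider the subspace $\{\sum_ac_ap_a:\sum_ac_a=0\}$ of $L^1$. On it, the functional $\sum_ac_ap_a\mapsto\sum_ac_ar_a$ is well defined and has norm at most $\|r\|_*/\sigma$. By the Hahn–Banach theorem it is represented by some $u\in L^\infty$ of the same norm. Evaluating it at $p_a-p_b$ gives $\mathbb E_au-\mathbb E_bu=r_a-r_b$. ∎

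### 4.2 The Construction

We move a front across every segment, from $S=0$ toward $S=1$, and encode $x$ by the time at which the front reaches it. The speed of the front is prescribed by $\kappa$. A small feedback term removes any unintended imbalance between the groups.

Set

$$\eta=\frac{\gamma}{4m},\qquad\theta=3m\eta=\frac{3\gamma}4,\qquad\tau=2m-2,\qquad\ell=\frac{\sigma\eta}{4B}.$$

Define a path $\Gamma:[0,\tau]\to\Delta_m$ and speeds $w_t(x)$ as follows, for $j=1,\dots,m-1$.

| Time $t$ | Output $\Gamma(t)$ | Speed $w_t(x)$ |
|---|---|---|
| $[2j-2,\,2j-1]$ | stays at $e_j$ | $(1-\theta)\kappa_j(x)+\eta$ |
| $[2j-1,\,2j]$ | moves linearly from $e_j$ to $e_{j+1}$ | $\eta$ |

The path $\Gamma$ is 1-Lipschitz and ends at $e_m$. Let $b_t=\int_0^tw_s\,ds$. Then

$$b_\tau+\eta\tau/2\le(1-\theta)(1-\kappa_m)+\theta=1-(1-\theta)\kappa_m.\tag{4}$$

> **Algorithm 1: Sweep with feedback**
>
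> **Input:** $\kappa$, the densities $p_a$, and a step size $h=2^{-k}$.
>
> Set $W_0=0$. For $t=0,h,\dots,\tau-h$:
>
> 1. Compute the imbalance $r_t=\big(\mu_a(S\le PW_t)-\mathbb E_ab_t\big)_{a\in[n]}$.
> 2. Let $u_t$ be the function given by Lemma 2 for $r_t$.
> 3. Set $W_{t+h}=W_t+(b_{t+h}-b_t)-u_t$.
>
> **Output:** the front $F^{(k)}_t=PW_t$, interpolated linearly in $t$.

The encoder is defined from a limit of these fronts as $k\to\infty$.

**Proof of Theorem 2.**

*Step 1: the limiting front.* We show by induction that $\|r_t\|_*\le2\ell Bh$ at every grid time. We have $r_0=0$, because $\{S=0\}$ is a null set.

Suppose the bound holds up to time $t$. Then all corrections so far satisfy $\|u_s\|_\infty\le2\ell Bh/\sigma=\eta h/2$. Each increment of $W$ up to time $t+h$ therefore takes values in $[\eta h/2,\,h]$. By (4), $0\le W_t\le W_{t+h}\le1$. Moreover,

$$(r_{t+h})_a=\big[(r_t)_a-\mathbb E_au_t\big]+\big[\mu_a(PW_t<S\le PW_{t+h})-\mathbb E_a[W_{t+h}-W_t]\big].$$

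The first bracket does not depend on $a$. By (3), the second is at most $2\ell Bh$ in absolute value. This completes the induction.

Each front $F=F^{(k)}$ thus has two properties.

- **(F1)** $F_0=0$, and each $F_t$ is constant on segments and $(1/\ell)$-Lipschitz in $x'$.
- **(F2)** $|F_t-F_s-P(b_t-b_s)|\le\eta(t-s)/2$ for all $s<t$.

On each slab the fronts are bounded and uniformly Lipschitz in $(t,x')$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges pointwise to a front $F$ satisfying (F1) and (F2).

The set $\{S=F_t\}$ meets each segment in at most one point, so it is null. By dominated convergence, $\mu_a(S\le F^{(k)}_t)\to\mu_a(S\le F_t)$ along the subsequence. For the same reason, $\mu_a(S\le F_t)$ is continuous in $t$. Letting $h\to0$, first for dyadic $t$ and then by continuity for all $t$, we conclude that

$$\mu_a(S\le F_t)-\mathbb E_ab_t\quad\text{does not depend on }a.\tag{5}$$

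From (F2) and (4) we also obtain

$$F_t-F_s\ge\frac\eta2(t-s),\qquad F_{2j-1}-F_{2j-2}\ge(1-\theta)P\kappa_j,\qquad1-F_\tau\ge(1-\theta)P\kappa_m.\tag{6}$$

Define

$$T(x)=\max\{t\in[0,\tau]:F_t(x)\le S(x)\},\qquad g=\Gamma\circ T.$$

Since $F_t$ is continuous and strictly increasing in $t$, we have $\{T\le t\}=\{S\le F_t\}$ for $t<\tau$.

*Step 2: individual fairness.* Let $x,y$ lie in the closure of one slab, with $F$ extended from that slab, and suppose $T(x)<T(y)$. Then $F_{T(x)}(x)=S(x)$ and $F_{T(y)}(y)\le S(y)$. By (6) and (F1),

$$\begin{aligned}\frac\eta2\big(T(y)-T(x)\big)&\le F_{T(y)}(y)-F_{T(x)}(y)\\&\le S(y)-S(x)+F_{T(x)}(x)-F_{T(x)}(y)\le\frac{\sqrt2}{\ell}|x-y|.\end{aligned}$$

On a wall between two slabs, either $S=0$ and both sides give $T=0$, or $S=1$ and both sides give $T=\tau$. The Lipschitz bound therefore holds on all of $\mathbb R^d$, and

$$\mathrm{Lip}(g)\le\frac{3}{\eta\ell}=\frac{192\,m^2B}{\sigma\gamma^2}.$$

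*Step 3: parity.* Let $\lambda_a$ be the probability measure with density $\mathbb E_aw_t$ on $[0,\tau)$ and its remaining mass at $\tau$. The speed does not depend on $x$ while $\Gamma$ is moving, so

$$\Gamma_\sharp\lambda_a-\Gamma_\sharp\lambda_b=(1-\theta)\sum_{j=1}^m(\mathbb E_a\kappa_j-\mathbb E_b\kappa_j)\,\delta_{e_j}.\tag{7}$$

By (5), the signed measure $T_\sharp\mu_a-\lambda_a$ does not depend on $a$. Pushing it forward by $\Gamma$ proves item 2.

*Step 4: accuracy.* Let $E_j=\{F_{2j-2}<S\le F_{2j-1}\}$ for $j<m$, and let $E_m=\{S>F_\tau\}$. We have $g=e_j$ on $E_j$. By (6), $E_j$ occupies a fraction at least $(1-\theta)P\kappa_j$ of each segment. For $f\ge0$, parts (a) and (b) of Lemma 1 give

$$\sum_j\Big(\int f\kappa_j-\int_{E_j}f\Big)^+\le\theta\int f+2\ell R(f).$$

The law of $(Y',e_{\widehat Y})$ consists of the masses $\int f_y\kappa_j$ at the points $(y,e_j)$. The law of $(Y',g(X))$ gives that point mass at least $\int_{E_j}f_y$. Summing the last display over $f=f_y$ bounds the total variation distance by $\theta+2\ell B\le\gamma$. ∎

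## 5. Approximate Fairness and the Sources of the Tradeoff

### 5.1 Encoders That Do Not Use the Densities

When a positive gap is acceptable, the feedback can be dropped. The construction then needs neither separation nor knowledge of the group densities.

**Theorem 3.** *For every $\kappa$, every $B>0$ and all $\gamma,\epsilon\in(0,1]$, there is an encoder $g$ with $\mathrm{Lip}(g)\le192\,m^2B/(\gamma\epsilon)$ such that, for every $\mu$ of roughness at most $B$,*

$$\Delta_{\rm Rep}(g)\le\Delta_{\rm DP}(\kappa)+\epsilon,\qquad\mathrm{Err}_a(g)\le\mathrm{Err}_a(\kappa)+\gamma\quad\text{for all }a.$$

**Remark.** The quantity $\Delta_{\rm DP}(\kappa)$ depends on only $mn$ expectations. Given a bound on roughness, the fairness of $g$ against all downstream classifiers can therefore be certified from a sample whose size does not depend on $d$.

*Proof.* Suppose first that $\epsilon\le\gamma$. Use the construction of Section 4.2 with $\ell=\epsilon/(16mB)$ and $F_t=Pb_t$. Properties (F1) and (F2) hold, so Steps 2 and 4 apply. They give $\mathrm{Lip}(g)\le3/(\eta\ell)=192m^2B/(\gamma\epsilon)$ and excess error at most $\theta+2\ell B\le\gamma$.

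By (3), for $s<t<\tau$,

$$|\mu_a(s<T\le t)-\lambda_a((s,t])|\le2\ell B(t-s).$$

Hence $d_{\rm TV}(T_\sharp\mu_a,\lambda_a)\le2\ell B\tau\le\epsilon/4$. The bound on the gap follows from (7).

Now suppose that $\epsilon>\gamma$. Set $\ell=\gamma/(4B)$ and $\rho=\epsilon\ell/(8m)$. Let $H_0=0$ and $H_j=P(\kappa_1+\dots+\kappa_j)$. Define $G=e_j$ on $\{H_{j-1}<S\le H_j\}$, and $G=e_1$ on $\{S=0\}$. By Lemma 1,

$$\sum_j\Big|\int f\,(G_j-\kappa_j)\Big|\le2\ell R(f).\tag{8}$$

Take

$$g(x)=\frac1\rho\int_{-\rho/2}^{\rho/2}G(x_1+s,x')\,ds.$$

This averaging changes $\int p_{a,y}G_y$ by at most $\rho R(p_{a,y})$. With (8), the excess error in each group is at most $(2\ell+\rho)B\le\gamma$.

By (8), the law of $G(X)$ in each group is within $\ell B=\gamma/4$ of the law of $e_{\widehat Y}$. On a segment, $g=G$ except within distance $\rho/2$ of the two ends or of the at most $m-1$ jumps of $G$. These points fill a fraction at most $m\rho/\ell=\epsilon/8$ of the segment. Lemma 1(a) gives $\mu_a(g\ne G)\le(\epsilon/8)(1+\ell B)\le\epsilon/4$. Hence

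$$\Delta_{\rm Rep}(g)\le\Delta_{\rm DP}(\kappa)+\gamma/2+\epsilon/2\le\Delta_{\rm DP}(\kappa)+\epsilon.$$

Finally, $g$ is $(1/\rho)$-Lipschitz in $x_1$. The averaging window meets at most two slabs. In each of them, the $m-1$ points where $S=H_j$ are 1-Lipschitz functions of $x'$, by Lemma 1(c). So $g$ is $(2(m-1)/\rho)$-Lipschitz in $x'$, and $\mathrm{Lip}(g)\le2m/\rho=64m^2B/(\gamma\epsilon)$. ∎

**Proof of the upper bound in Theorem 1.** Let $\kappa$ attain OPT. Apply Theorem 2 if $\sigma\gamma\ge\epsilon$, and Theorem 3 otherwise. Then use $\max\{\epsilon,\sigma\gamma\}\ge(\epsilon+\sigma\gamma)/2$. ∎

### 5.2 The Costs of Determinism and Blindness

We now compare encoders with randomized classifiers, for two classes and exact parity.

**Proposition 1.** *Let $m=2$, $\epsilon=0$, $0<\sigma\le1$ and $0<\gamma\le1/160$. If $\Delta_{\rm Rep}$ is replaced by $\Delta_{\rm DP}$ in the definition of $L^*$, then $L^*=\Theta(B/(\sigma\gamma))$.*

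*Proof.* In Section 3.2, the bound $v\le1/16$ used only the error and the group means of $g$. So $g$ still changes by at least $1/2$ within some pair of intervals, whose total length is $1/K$. Hence $L\ge K/2\ge1/(320\sigma\gamma)$ when $B=9$.

For the upper bound, let $\widetilde P$ be convolution with $N(0,\ell^2I_d)$, where $\ell=\sigma\gamma/(8B)$. As in Lemma 1, $|\mathbb E_a\widetilde Pu-\mathbb E_au|\le\ell B\|u\|_\infty$.

Let $\kappa:\mathbb R^d\to[0,1]$ attain OPT, and put $u_0=(1-\gamma/2)\kappa+\gamma/4$. Let $u_{k+1}$ be given by Lemma 2 for the vector $(\mathbb E_au_k-\mathbb E_a\widetilde Pu_k)_a$. Then $\|u_k\|_\infty\le(\gamma/8)^k$, so $w=\sum_{k\ge0}u_k$ takes values in $[0,1]$ and $|w-\kappa|\le\gamma/2$.

By telescoping, $\mathbb E_a\widetilde Pw$ does not depend on $a$. The classifier $\widetilde Pw$ is $(1/\ell)$-Lipschitz and has excess error at most $\gamma/2+\ell B\le\gamma$. ∎

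A map that may read $A$ is a blind map on $n$ disjoint copies of $\mathbb R^d$, where the separation is $1$. Our constructions apply there without change, with the attribute-aware optimum as benchmark and the Lipschitz condition imposed within each group. Case 1 of the lower bound also applies, because its groups are disjoint and it uses the Lipschitz condition only inside $J_2$. The worst-case Lipschitz constants at exact parity are therefore as follows.

| | Reads $A$ | Blind |
|---|---|---|
| Randomized classifier | $\Theta(B/\gamma)$ | $\Theta(B/(\sigma\gamma))$ |
| Deterministic encoder | $\Theta(B/\gamma^2)$ | $\Theta(B/(\sigma\gamma^2))$ |

## 6. Continuous Encoders Suffice without Smoothness

Features may lie on a low-dimensional set and have no density. Continuity is still compatible with exact parity and nearly optimal error.

**Theorem 4.** *Suppose the law of $X$ has no atoms in any group. For every $\kappa$ and every $\gamma\in(0,1]$, there is a continuous $g:\mathbb R^d\to\Delta_m$ with $\Delta_{\rm Rep}(g)\le\Delta_{\rm DP}(\kappa)$ and $\mathrm{Err}_a(g)\le\mathrm{Err}_a(\kappa)+\gamma$ for all $a$. In particular,*

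$$\inf\{\mathrm{Err}(g):g\text{ continuous},\ \Delta_{\rm Rep}(g)=0\}=\mathrm{OPT}.$$

**Remark.** The assumption cannot be dropped. If one group has two atoms of masses $1/2,1/2$ and another has two atoms of masses $1/3,2/3$, then every exactly fair deterministic encoder is almost surely constant.

The proof uses the following theorem of Stromquist and Woodall (1985). *Given finitely many atomless probability measures on an interval and $w\in[0,1]$, some finite union of intervals has measure $w$ under each of them.*

*Proof.* Write $\vec\mu(E)=(\mu_a(X\in E))_{a\in[n]}$ and $\nu(E)=\|\vec\mu(E)\|_1$. The measure $\nu\otimes\nu$ vanishes on the diagonal. By Fubini's theorem, after almost any rotation each coordinate has an atomless law under $\nu$. Fix such coordinates.

Dyadic cubes now have null boundaries. Apply the cited theorem to the first coordinate on a cube $Q$. For each $w\in[0,1]$, this gives a finite union of open boxes in $Q$ with measure vector $w\,\vec\mu(Q)$.

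*Step 1: halving.* Let $C\subset O$, with $C$ compact and $O$ bounded and open. We claim that there is an open set $U$ with null boundary such that

$$C\subset U,\qquad\overline U\subset O,\qquad\vec\mu(U)=\tfrac12\big(\vec\mu(C)+\vec\mu(O)\big).$$

Let $V=O\setminus C$, and let $H$ be the span of the vectors $\vec\mu(E)$ over Borel sets $E\subset V$. A linear combination of the $\mu_a$ that vanishes on all closed dyadic cubes in $V$ vanishes on all Borel subsets of $V$. So $H$ is spanned by the vectors of finitely many such cubes $Q_1,\dots,Q_k$, which we may take to have disjoint interiors.

Choose $\rho>0$ such that every $z\in H$ with $\|z\|_1<\rho$ can be written as $\sum_{i\le k}c_i\vec\mu(Q_i)$ with $|c_i|\le1/2$. Add finitely many more closed cubes in $V$, keeping interiors disjoint, until the union $K$ of all the cubes satisfies $\nu(V\setminus K)<\rho$.

Let $N$ be the open $r$-neighborhood of $C$. Choose $r$ so that $\overline N\subset O\setminus K$ and $\partial N$ is null. The vector

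$$z=\tfrac12\vec\mu(V\setminus K)-\vec\mu(N\setminus C)$$

lies in $H$ and has norm less than $\rho$. Take its coefficients $c_i$, with $c_i=0$ for the added cubes. In each $Q_i$, choose a finite union of open boxes with measure vector $(\frac12+c_i)\vec\mu(Q_i)$. The union of these boxes and $N$ is the required $U$.

*Step 2: a common uniform variable.* Fix an open dyadic cube $Q$, and set $U_0=\emptyset$ and $U_1=Q$. Repeating Step 1 gives open sets $U_t$, indexed by dyadic $t$, with $\overline{U_s}\subset U_t$ for $s<t$ and $\vec\mu(U_t)=t\,\vec\mu(Q)$.

Define $T_Q(x)=\inf\{t:x\in U_t\}$, with $\inf\emptyset=1$. As in Urysohn's lemma, $T_Q$ is continuous and equals $1$ outside $Q$. Conditionally on $X\in Q$, it is uniform on $[0,1]$ in every group that gives $Q$ positive mass.

*Step 3: making $\kappa$ constant on cubes.* Put $\theta=\gamma/3$ and $\bar\kappa_j=(1-\theta)\kappa_j+\theta/m$. Average $\bar\kappa$ with respect to $\nu$ over the dyadic cubes of generation $k$, using the uniform vector on null cubes. These averages converge to $\bar\kappa$ in $L^1(\nu)$.

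For each $j$, averaging changes $(\mathbb E_a\bar\kappa_j)_a$ by a vector in the span of the range of $\vec\mu$. These vectors tend to zero and sum to zero over $j$. As in Step 1, that span is generated by finitely many fixed dyadic cubes. Fix a linear map that assigns to each vector in the span a combination of the indicators of these cubes having that vector of group means. Use it to cancel the changes.

The corrections sum to zero over $j$. For large $k$, they are constant on the cubes of generation $k$ and smaller than $\theta/m$. We obtain maps $\kappa^{(k)}$ into $\Delta_m$, constant on those cubes, with $\mathbb E_a\kappa^{(k)}=\mathbb E_a\bar\kappa$ and $\kappa^{(k)}\to\bar\kappa$ in $L^1(\nu)$.

*Step 4: the encoder.* For each cube $Q$ of generation $k$, let $\Gamma_Q:[0,1]\to\Delta_m$ visit $e_1,\dots,e_m$ in order. It rests at $e_j$ for time $(1-\theta)\kappa^{(k)}_j(Q)$ and crosses each edge at constant speed in time $\theta/(m-1)$.

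Set $g=\Gamma_Q\circ T_Q$ on $\overline Q$. This equals $e_m$ on all cube boundaries, so $g$ is continuous. If $\lambda$ is the uniform law on the $m-1$ edges, then

$$g_\sharp\mu_a=(1-\theta)\sum_j\mathbb E_a\bar\kappa_j\,\delta_{e_j}+\theta\lambda.$$

Hence $\Delta_{\rm Rep}(g)=(1-\theta)^2\Delta_{\rm DP}(\kappa)$.

In each group, the average of $g_y$ over $Q$ is at least $(1-\theta)\kappa^{(k)}_y(Q)$. The function $\Pr(Y=y\mid X=x,A=a)$ is the $L^1(\mu_a)$ limit of its averages over cubes. Replacing it by these averages gives

$$\mathbb E_a[g_Y(X)]\ge(1-\theta)^2\,\mathbb E_a[\kappa_Y(X)]-o(1)\qquad(k\to\infty).$$

The excess error is thus at most $2\theta+o(1)$, which is below $\gamma$ for large $k$. ∎

## 7. Related Work

**Tradeoff between Fairness and Accuracy.** Menon and Williamson (2018) describe optimal fair binary classifiers. Zhao and Gordon (2022) bound the price of parity by a barycenter problem, and Xian, Yin and Zhao (2023) obtain the exact attribute-aware price with noisy labels. Agarwal et al. (2018) and Xian and Zhao (2024) treat blind classifiers, and their outputs can serve as our $\kappa$. Divol and Gaucher (2024) characterize the optimal blind regression function for two groups through optimal transport. These results identify the best attainable error. Ours determine the Lipschitz constant needed to approach it.

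**Fair Representations.** Kozdoba, Perets and Mannor (2024) compute the Pareto front of randomized representations under a total variation constraint. Chowdhury et al. (2025) achieve perfect erasure for groups with disjoint finite supports, in general with a randomized map. Simai, Ravfogel and Shaham (2026) study deterministic erasure when the data are generated from the concept and a complementary factor. Gitiaux and Rangwala (2021) add noise to a representation to obtain finite-sample certificates. Lechner et al. (2021) show that no nontrivial deterministic representation stays fair under arbitrary changes of the feature distribution. Our exact guarantees concern a fixed distribution.

**Individual Fairness and Derandomization.** Dwork et al. (2012) relate the Lipschitz condition to statistical parity for randomized maps. McNamara, Ong and Williamson (2017) bound the loss of individual fairness through reconstruction error. Xu and Strohmer (2024) study when optimal parity post-processing is individually fair. Dvoretzky, Wald and Wolfowitz (1951) eliminate randomization exactly under finitely many atomless measures, using maps that are only measurable. Theorems 2 and 4 are Lipschitz and continuous counterparts of their result. Cotter, Gupta and Narasimhan (2019) derandomize classifiers approximately by hashing, and point out the conflict with treating similar inputs alike. Wu, Chen and Liu (2022) preserve metric fairness on average over the choice of hash function.

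**Techniques.** Comparing a signal with a triangle wave is pulse-width modulation. Carrying an error into the next step is the feedback used in sigma-delta quantization. Gaussian smoothing was applied to individual fairness by Yeom and Fredrikson (2020). Our construction combines these ideas so that a continuum of parity constraints holds exactly.

## 8. Discussion and Conclusion

For atomless data, requiring a blind encoder to be deterministic and continuous does not raise the infimum error under statistical parity. The cost appears in the Lipschitz constant, whose worst-case order is $B/(\gamma(\epsilon+\sigma\gamma))$. The same formula covers approximate and exact parity, and its constants do not depend on the dimension or the number of groups.

The result has three limits. It is a worst-case bound, and the parameters $B$ and $\sigma$ of a particular model may themselves depend on $d$ and $n$. We do not know whether the factor $m^2$ is necessary. Finally, the exact construction uses the true group densities and a limiting argument, and we make no claim about its running time.
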